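# Proportional Fairness with Size-Dependent Weights Is Nearly Delay-Optimal on Every Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which delays can be obtained in a bandwidth sharing network with Poisson arrivals by choosing the weights of a proportionally fair policy. Suppose that each of finitely many classes has a target delay, and that no file exceeds the mean amount of data its class brings during that time. Give each flow the weight *size divided by target*. If some schedule, even one that knows the future, meets the targets on average, then weighted proportional fairness meets them up to a factor $O(\log\Delta)$. Here $\Delta$ is essentially the spread of the targets divided by the relative spare capacity. The implied constant is not explicit, but it depends only on the numbers of links and classes. For these weights the logarithm is necessary. Next, fix a network and file size distributions with a finite moment of order greater than one. For every $\eta>0$, explicit size-dependent weights bring the mean delay at load $1-\epsilon$ within a factor $O(\epsilon^{-\eta}\log(1/\epsilon))$ of the optimum. When the distributions have tail indices, we determine the optimal heavy-traffic exponent, which is given by a rank condition on the routes.

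## 1. Introduction.

In the model of Massoulié and Roberts [8], files arrive at a network and are transferred along fixed routes. A transfer in progress, called a *flow*, occupies bandwidth on all links of its route at once. A *weighted proportionally fair policy* [6] gives every flow a rate equal to its weight divided by the sum of the link prices on its route.

The weights are the only means by which this policy can favor one flow over another. For a fixed set of flows they are all that is needed, since any positive feasible rate vector is matched or exceeded under suitable weights. We study the corresponding question for *delays*, when flows come and go. How close can a choice of weights come to the best possible schedule, and which weights should be used?

### 1.1. Existing work.

With equal weights, the heavy-traffic behavior of proportional fairness has a product form [5, 14]. For unequal route weights $\kappa_r$, Wang, Maguluri, Srikant and Ying [15] bounded the mean of $\sum_r\kappa_rN_r$, where $N_r$ counts the flows on route $r$. To leading order it lies between $L_s\min_r\kappa_r/\epsilon$ and $L_s\max_r\kappa_r/\epsilon$ when $L_s$ links are loaded to $1-\epsilon$. They assume a full-rank routing matrix and a class of phase-type file sizes, and they propose choosing the weights so as to guarantee a delay cost.

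That proposal is our starting point. The bounds of [15] keep the weights fixed as $\epsilon\to0$, and they make no comparison with other policies. They are also far apart exactly when the weights discriminate strongly.

On one link with exponential classes, weights reach the interior of the achievable delay region [9]. For networks with a single bottleneck, Ye and Yao [17] proved heavy-traffic optimality for a cost derived from the utility function. With several bottlenecks, work on optimal control has used specially built threshold and priority rules [3, 4].

File sizes matter as well. On one link, serving the shortest file first reduces the delay for power-law sizes far below order $1/\epsilon$ [7]. In a network, size-based priority can be unstable at arbitrarily low load [13]. Size-dependent weights have been used in data center designs [10], but we know of no optimality guarantee for them with several bottlenecks.

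### 1.2. Our results.

Give class $c$ a target $\tau_c$, and give a flow of size $S$ in that class the weight $S/\tau_c$. This is the throughput at which the flow would meet its target, as in the average-rate rule of speed scaling [16].

For bounded file sizes we define an explicit congestion index $\Phi$ and prove two bounds.

- Under this policy, every class $c$ has mean delay $O(\tau_c\Phi\log\Delta)$.
- Under every schedule, some class $c$ has delay $\Omega(\tau_c\Phi)$, if we add to its delay the mean time it needs to bring one largest file's worth of data.

The constants depend only on the numbers of links and classes. They are uniform over capacities, loads, size distributions and weights. Thus one rule, which needs no knowledge of the traffic, realizes all achievable targets above that additive term up to a logarithmic factor (Corollary 1).

For unbounded sizes with a finite moment of order greater than one, we sort files into size bins and weight them by the load of their bin. On a fixed network this is optimal up to an arbitrarily small power of $1/\epsilon$ (Theorem 4).

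If route $r$ has tail index $\alpha_r>1$, the optimal mean number of flows is

$$\epsilon^{-\beta+o(1)},\qquad \beta=\frac{(\alpha^*-2)^+}{\alpha^*-1}.$$

Here $\alpha^*$ is the least $\alpha$ such that, on the critical links, the routes with $\alpha_r\le\alpha$ linearly span all routes (Theorem 5). So if the routes with $\alpha_r\le2$ span, weights reduce the mean delay below any prescribed power of $1/\epsilon$, also on routes with light-tailed files.

### 1.3. Our techniques.

The main step is a multiplicative state-space collapse, in the sense of Bramson [2], that holds on sample paths and is uniform in the parameters. Sample-path fluctuation bounds for MaxWeight with fixed weights appear in [12]. Our energy function is a relative of the quadratic Lyapunov functions in [11, 15].

A single such function does not suffice here, because the noise of a class with a large load hides the drift of a class with a small one. We therefore treat classes in decreasing order of load. A class that has collapsed acts on the others only as a linear store of work, and a weighted projection eliminates its fast noise. Within each order of load, a second induction runs from slow to fast time scales.

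### 1.4. Organization.

Section 2 gives the model. Section 3 states the results for bounded file sizes, Section 4 outlines the main proof, and Section 5 contains the details. Section 6 treats general distributions, and Section 7 concludes.

## 2. System model.

**Basic notation.** We write $\|\cdot\|$ for the maximum norm. In Theorems 1–3 and Corollary 1, a *constant* depends only on the number of links $L$ and the number of classes $K$.

**Bandwidth sharing.** Link $\ell$ has capacity $C_\ell$. The route of class $c$ is a nonzero vector $a_c\in\{0,1\}^L$. Several classes may share a route. We make no rank or local traffic assumption.

**Arrivals.** The classes have independent Poisson arrivals of rates $\lambda_c>0$, with i.i.d. sizes $S_c\in(0,s_c]$. Put

$$\rho_c=\lambda_c\mathbb E S_c,\qquad \sigma_c^2=\lambda_c\mathbb E S_c^2,\qquad \epsilon_\ell=C_\ell-\sum_c a_{c\ell}\rho_c .$$

We assume that every slack $\epsilon_\ell$ is positive. Let $X_c(t',t]$ be the class-$c$ work arriving in $(t',t]$, and let $Z_c(t)=X_c(0,t]-\rho_ct$.

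**Schedules.** A *schedule* assigns rates to flows after their arrival, respects the capacities, completes every flow, and is jointly stationary with the arrivals. It may use all sizes, all future arrivals and extra randomness. Let $\bar w_c$ be its mean unfinished class-$c$ work. By Little's law, $\bar w_c/\rho_c$ is the mean delay of a unit of data. This is at most the size-weighted mean delay of a flow.

**Weighted proportionally fair policy.** Given targets $\tau_c>0$, the policy $\mathrm{PF}(\tau)$ gives a class-$c$ flow $f$ of size $S$ the fixed weight $\kappa_f=S/\tau_c$. Its rates $x_f$ maximize $\sum_f\kappa_f\log x_f$ under the capacity constraints. If sizes are deterministic within each class, this is the usual policy with arbitrary class weights.

Let $p(t)\ge0$ be a vector of Lagrange multipliers, kept constant between arrivals and departures. With $q_c=a_c\cdot p$, we have $x_f=\kappa_f/q_c$. Write $N_c$, $k_c$, $w_c$ and $\Lambda_c$ for the number, total weight, unfinished work and total rate of the class-$c$ flows.

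In Theorem 1 and Section 6, additional *background flows* with their own weights may take part in the sharing.

**Elements.** It is convenient to treat spare capacity like a class. An *element* is a class or a link. For a link $\ell$, let $a_\ell$ be the $\ell$th unit vector, and put $\rho_\ell=\epsilon_\ell$, $\tau_\ell=\infty$ and $q_\ell=p_\ell$. Let $\Lambda_\ell$ be the capacity of link $\ell$ not used by the classes, and put $k_\ell=p_\ell\Lambda_\ell$. By complementary slackness, $k_\ell$ is at most the total background weight. Then

$$\sum_i a_i(\Lambda_i-\rho_i)=0,\qquad q_i\Lambda_i=k_i\quad\text{for every element } i. \tag{1}$$

The policy starts empty at time $0$. For $t<0$ we set $p=0$, $Z_c=w_c=k_i=0$ and $\Lambda_i=\rho_i$. Thus (1) holds at all times, and $w_c-Z_c$ is absolutely continuous with derivative $\rho_c-\Lambda_c$.

**Congestion index.** Put

$$d_i=\rho_i\tau_i,\qquad b_i(T)=\rho_i\min(T,\tau_i).$$

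The *buffer* $b_i(T)$ is roughly the fluctuation of work that element $i$ can absorb in time $T$. A class can pass its fluctuations to any elements that span its route. Its *pooled buffer* is therefore

$$B_c(T)=\max\bigl\{B:\ a_c\in\operatorname{span}\{a_i: b_i(T)\ge B\}\bigr\}.$$

This is nondecreasing in $T$, and $B_c(T)\ge\max(d_c,\epsilon_{\min}T)$ for $T\ge\tau_c$.

Let $H=\tau_{\max}C_{\max}/\epsilon_{\min}$ and $\Delta=eH/\tau_{\min}$, where $\tau_{\max}$ and $\tau_{\min}$ are taken over classes. Define

$$\Phi=\max_c\Bigl[\frac{s_c}{d_c}+\sup_{\tau_c\le T\le H}\frac{\sigma_c^2T}{B_c(T)^2}\Bigr],$$

$$\Phi^+=\max_c\Bigl[\frac{s_c}{d_c}\log\frac{eH}{\tau_c}+\sup_{\tau_c\le T\le H}\frac{\sigma_c^2T}{B_c(T)^2}\log\frac{eH}{T}\Bigr].$$

Then $\Phi\le\Phi^+\le\Phi\log\Delta$.

Multiplying all targets by $x$ does not change the policy. It divides the weights, the prices, $\Phi$ and $\Phi^+$ by $x$. It replaces $d_c$, $H$ and $B_c(T)$ by $xd_c$, $xH$ and $xB_c(T/x)$.

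## 3. Main results for bounded file sizes.

### 3.1. State-space collapse.

The first theorem is deterministic. It says that prices cannot stay at a level at which the input fluctuations are small compared with the buffers.

**Theorem 1 (Uniform Collapse).** *There is a constant $\delta\in(0,1/L]$ with the following property. Let $x>0$, and suppose that on the interval $[t_*-xH/\delta,\,t_*]$:*

*(a) $\|p(t)\|\le x$, and $k_\ell(t)\le\delta x\epsilon_\ell$ for every link;*

*(b) $|Z_c(t)-Z_c(t')|\le\delta xd_c$ whenever $|t-t'|\le x\tau_c$;*

*(c) $|Z_c(t)-Z_c(t')|\le\delta xB_c(T)$ whenever $\tau_c\le T\le H$ and $|t-t'|\le xT$.*

*Then $\|p(t_*)\|\le x/2$.*

### 3.2. Bounds on delay.

**Theorem 2 (Upper Bound).** *There is a constant $\Gamma\ge1$ such that the following holds under $\mathrm{PF}(\tau)$ for all $t$, $c$ and $u\ge1$. The probability that a class-$c$ flow older than $u\Gamma\Phi^+\tau_c$ is present at time $t$ is at most $e^{-u}$, and*

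$$\mathbb E N_c(t)\le4\Gamma\Phi^+\lambda_c\tau_c .$$

*The system has a stationary regime, in which the mean delay of class $c$ is at most $4\Gamma\Phi^+\tau_c$.*

If the capacities, targets and size distributions are fixed and the loads converge to positive limits, then $\Phi^+=O(1/\epsilon_{\min})$. So no logarithm is lost in the usual heavy-traffic regime.

**Theorem 3 (Lower Bound).** *There is a constant $\Gamma'$ such that every schedule satisfies*

$$\max_c\frac{\bar w_c+s_c}{\rho_c\tau_c}\ \ge\ \frac{\Phi}{\Gamma'} .$$

Combining the two bounds gives the following guarantee.

**Corollary 1 (Near-Optimality).** *Suppose that $s_c\le\rho_c\tau_c$ for all $c$, and that some schedule has $\bar w_c/\rho_c\le\tau_c$ for all $c$. Then under $\mathrm{PF}(\tau)$ every class $c$ has mean delay at most $8\Gamma\Gamma'\tau_c\log\Delta$.*

**Proposition 1 (The Logarithm Is Needed).** *There are instances with two links and three classes that satisfy the hypotheses of Corollary 1, have $\Delta\to\infty$, and in which some class has mean delay $\Omega(\tau_c\log\Delta)$ under $\mathrm{PF}(\tau)$.*

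## 4. Proof outline of Theorem 1.

This section reduces Theorem 1 to three lemmas, which are proved in Section 5.1.

By scaling we take $x=1$. If the theorem is false, there is a sequence of systems and sample paths satisfying (a)–(c) with $\delta\to0$ and $\|p(t_*)\|>1/2$. We omit the index of the sequence. Passing to a subsequence, we may assume that the vectors $a_c$ and the ordering of the $d_c$ are fixed, and that all ratios $\rho_i/\rho_{i'}$ and $d_c/d_{c'}$ converge in $[0,\infty]$.

The symbols $o$, $O$, $\gg$ and $\asymp$ refer to this sequence. Estimates involving times hold uniformly on $[t_*-MH,t_*]$ for every fixed $M$. Hypotheses (a)–(c) eventually hold on each such interval. We will show that $p=o(1)$, which is a contradiction.

**The state of a class.** Let $\hat q_c=q_c$ when $q_c>0$, and $\hat q_c=\delta$ otherwise. Then $0<\hat q_c\le L$. Define the clock

$$\psi_c(t)=\frac1{\tau_c}\int_0^t\frac{dt'}{\hat q_c(t')} .$$

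A class-$c$ flow completes a fraction $z$ of its size while this clock advances by $z$. For $z\in[0,1]$, let $t_z$ solve $\psi_c(t)-\psi_c(t_z)=z$. The *price profile* of the class is $Q_c(t,z)=\hat q_c(t_z)$. Put

$$y_c=\int_0^1Q_c\,dz,\qquad D_c=\int_0^1(Q_c-q_c)^2dz,$$

$$V_c(t;h)=\frac{d_c}2\int_0^1(1-z)\bigl(Q_c(t,z)-h\bigr)^2dz .$$

For links put $y_\ell=0$.

**Lemma 1 (One Element).** *We have*

$$\frac{k_i}{\rho_i}=y_i+o(1),\qquad w_c=d_c\int_0^1(1-z)Q_c\,dz+o(d_c). \tag{2}$$

*For a class $c$, a fixed $h\ge0$ and $t'\le t$,*

$$\int_{t'}^t(q_c-h)(\Lambda_c-\rho_c)\le V_c(t';h)-V_c(t;h)-\frac{\rho_c}{2L}\int_{t'}^tD_c+o\bigl(d_c+\rho_c(t-t')\bigr). \tag{3}$$

*For every element, every time and every $h\ge0$, with $\tilde y=k_i/\rho_i$,*

$$(q_i-h)(\Lambda_i-\rho_i)\le\rho_i\Bigl[\,|\tilde y-h|-\tfrac1L\bigl(q_i-\sqrt{h\tilde y}\,\bigr)^2\Bigr]. \tag{4}$$

**Step 1. Induction on loads.** Say that a link has *collapsed* if $p_\ell=o(1)$. Say that a class has collapsed if $q_c(t)-q_c(t')=o(1)$ for $|t-t'|=O(\tau_c)$. Since $t-t_z\le L\tau_c$, a collapsed class satisfies

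$$Q_c(t,z)=q_c(t)+o(1),\qquad w_c=\tfrac12d_c\bigl(q_c+o(1)\bigr). \tag{5}$$

Let $\varrho$ be one of the loads $\rho_i$, with $\varrho\ge\epsilon_{\min}$. Call an element *heavy* if $\rho_i\gg\varrho$, *medium* if $\rho_i\asymp\varrho$, and *light* otherwise. We assume that the heavy elements have collapsed, and we prove that the medium ones have. Running through the finitely many orders of load, from the largest down, then shows that all links collapse.

**Step 2. Induction on time scales.** Let $d$ be either $0$ or the value $d_c$ of a heavy or medium class. Put $T=d/\varrho$, so that $T\le H$. A heavy or medium element is *slow* if $d_i\gg d$, and *fast* otherwise. Heavy and medium links are always slow, and nothing is fast when $d=0$.

Let $\mathrm S(d)$ denote the following two statements.

(i) Each slow class has $y_c(t)-y_c(t')=o(1)$ for $|t-t'|=O(d_c/\varrho)$.

(ii) For each $t$ there is $g\in[0,1]^L$ with $a_i\cdot g=y_i(t)+o(1)$ for all slow $i$.

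For the largest $d$ only links are slow, so $\mathrm S(d)$ holds with $g=0$.

Assume $\mathrm S(d)$. Take any sequence of times $t^\circ\le t_*$ with $t_*-t^\circ=O(H)$. Pass to a subsequence on which $y_i(t^\circ)\to\bar y_i$ for all slow $i$, and define

$$\mathcal P=\{g\ge0:\ a_i\cdot g=\bar y_i\text{ for all slow heavy }i\},$$

$$\mathcal E=\{g\in[0,1]^L:\ a_i\cdot g=\bar y_i\text{ for all slow }i\}.$$

Then $\mathcal E\subseteq\mathcal P$, and $\mathcal E$ is nonempty by (ii). The energy and the dissipation are

$$V(t;g)=\sum_{c\text{ fast}}V_c(t;a_c\cdot g),\qquad D=\sum_{c\text{ fast, medium}}D_c+\sum_{i\text{ slow, medium}}(q_i-\bar y_i)^2 .$$

**Lemma 2 (Energy Inequality).** *If $d>0$, there is $\nu>0$ such that for every fixed $M$ and $g\in\mathcal E$,*

$$V(t;g)+\nu\varrho\int_{t'}^tD\le V(t';g)+o(d),\qquad t^\circ-MT\le t'\le t\le t^\circ. \tag{6}$$

*If $d=0$, then $D(t^\circ)=o(1)$.*

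**Lemma 3 (Next Time Scale).** *If $\mathrm S(d)$ holds with $d>0$, then it holds for the next smaller order of $d$, or for $d=0$ if there is none.*

By Lemma 3 we reach $\mathrm S(0)$. Since $t^\circ$ is arbitrary, Lemma 2 then gives $q_i=y_i+o(1)$ for every medium element. For a link, this is collapse. For a class, collapse follows from (i), because $d_c/\varrho\asymp\tau_c$. This completes Step 1 and proves Theorem 1.

## 5. Proofs of Theorems 1–3 and Proposition 1.

### 5.1. Proof of Theorem 1 (Uniform Collapse).

It remains to prove the three lemmas.

**Proof of Lemma 1.** While a class-$c$ flow is present, $q_c>0$, and its rate is $S/(\tau_c\hat q_c)$. Hence the flows present at time $t$ are those that arrived after $t_1$, and

$$k_c(t)=\frac{X_c(t_1,t]}{\tau_c},\qquad w_c(t)=\int_0^1X_c(t_z,t]\,dz .$$

We have $t-t_z=\tau_c\int_0^zQ_c\le L\tau_c$. At most $\delta\tau_c$ of this interval precedes time $0$. So (b) gives $X_c(t_z,t]=d_c\int_0^zQ_c+o(d_c)$, which proves (2) for classes. For links, (2) is part of (a).

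Write $V_c(t;0)$ as an integral over clock times in $[\psi_c(t)-1,\psi_c(t)]$ and differentiate. This gives, almost everywhere,

$$\frac{d}{dt}V_c(t;0)=\frac{\rho_c}{2\hat q_c}\Bigl(\hat q_c^2-\int_0^1Q_c^2\Bigr)=\rho_c(\hat q_c-y_c)-\frac{\rho_c}{2\hat q_c}\int_0^1(Q_c-\hat q_c)^2 .$$

By (1) and (2), $q_c(\Lambda_c-\rho_c)=\rho_c(y_c-\hat q_c)+o(\rho_c)$. Since $\hat q_c\le L$, this proves (3) for $h=0$.

For general $h$, (2) gives $V_c(t;h)=V_c(t;0)-hw_c(t)+d_ch^2/4+o(d_c)$. By (b),

$$\int_{t'}^t(\Lambda_c-\rho_c)=w_c(t')-w_c(t)+o\bigl(d_c+\rho_c(t-t')\bigr). \tag{7}$$

Subtracting $h$ times (7) from the case $h=0$ proves (3).

Finally, if $q_i>0$, the left side of (4) equals

$$\rho_i\Bigl[\bigl(\sqrt{\tilde y}-\sqrt h\bigr)^2-\bigl(q_i-\sqrt{h\tilde y}\bigr)^2/q_i\Bigr],$$

which is at most the right side. If $q_i=0$, then $\tilde y=0$ and the left side is at most $\rho_ih$. ∎

**Proof of Lemma 2.** We multiply the first identity in (1) by a test vector close to $p-g$. The main task is to choose it so that the heavy elements contribute an exact derivative, up to $o(\varrho)$.

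On the window $[t^\circ-MT,t^\circ]$, (i) gives $y_i=\bar y_i+o(1)$ for slow $i$. Heavy elements have collapsed, so $q_i=\bar y_i+o(1)$ for slow heavy $i$. By compactness, $p(t)$ is within $o(1)$ of $\mathcal P$.

Let $\mathcal S$ be the linear space parallel to the affine hull of $\mathcal P$. Fix $\eta>0$, and choose $g'$ in the relative interior of $\mathcal P$ with $\|g'-g\|\le\eta$. Let $\theta^0(t)$ and $\bar a_i$ be the orthogonal projections of $p(t)-g'$ and $a_i$ onto $\mathcal S$. Then $\theta^0=p-g'+o(1)$, and $\bar a_i=0$ for slow heavy $i$.

*Smoothing the noise.* Let $\mathcal F$ be the set of fast heavy classes, and let $\mathcal S'$ be the span of their vectors $\bar a_c$. Choose a basis $\{\bar a_j\}$ of $\mathcal S'$ from these vectors, greedily in decreasing order of $d_c$. For $c\in\mathcal F$ we can then write $\bar a_c=\sum_j\xi_{cj}\bar a_j$, where $\xi_{cj}\ne0$ only if $d_j\ge d_c$.

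Put $T_j=d_j/\varrho$. We claim that

$$\xi_{cj}\ne0\quad\Longrightarrow\quad B_c(T_j)=O(d_j). \tag{8}$$

Indeed, $b_i(T_j)=\min(\rho_id_j/\varrho,\,d_i)$ is $O(d_j)$ unless $i$ is heavy and $d_i\gg d_j$. For such an $i$, the vector $\bar a_i$ is zero or a combination of basis vectors other than $\bar a_j$. If $\xi_{cj}\ne0$, these elements therefore cannot span $a_c$. This proves (8).

When $\xi_{cj}\ne0$, we also have $\tau_c\le T_j\le H$ eventually. So by (c) and (8), the process $Z^j=\sum_{c\in\mathcal F}\xi_{cj}Z_c$ varies by $o(d_j)$ over intervals of length $T_j$. Let $\bar Z^j(t)$ be its average over $[t-T_j,t]$. Then $Z^j-\bar Z^j=o(d_j)$, and $\bar Z^j$ has derivative $o(\varrho)$.

Define

$$W=\sum_{c\in\mathcal F}\bar a_c\Bigl(w_c-\frac{d_c}2\,a_c\cdot g'\Bigr)-\sum_j\bar a_j\,(Z^j-\bar Z^j).$$

This process lies in $\mathcal S'$. It is absolutely continuous, and

$$\dot W=-\sum_{c\in\mathcal F}\bar a_c(\Lambda_c-\rho_c)+o(\varrho). \tag{9}$$

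By (5), we can also write $W=\sum_{c\in\mathcal F}\frac{d_c}2\bar a_c(\bar a_c\cdot\theta^0+e_c)$ with $e_c=o(1)$.

*The test vector.* Let $G=\sum_{c\in\mathcal F}\frac{d_c}2\bar a_c\bar a_c^{\mathsf T}$, which is invertible on $\mathcal S'$. Let $\zeta\in\mathcal S'$ solve $G\zeta=\sum_{c\in\mathcal F}\frac{d_c}2\bar a_ce_c$. This is a weighted least-squares solution of the equations $\bar a_c\cdot\zeta=e_c$.

For a system of full column rank, such a solution is a convex combination of the solutions of the nonsingular square subsystems, whatever the positive weights. This follows from Cramer's rule and the Cauchy–Binet formula; see [1]. The vectors $\bar a_c$ are fixed, so $\zeta=o(1)$.

Put $\theta=\theta^0+\zeta$. Then $\theta\in\mathcal S$, $\theta=p-g'+o(1)$ and $G\theta=W$. Hence $\theta\cdot\dot W$ is the derivative of

$$\tfrac12W^{\mathsf T}G^{-1}W=\sum_{c\in\mathcal F}\frac{d_c}4(a_c\cdot\theta)^2=\sum_{c\in\mathcal F}V_c(t;a_c\cdot g')+o(d),$$

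where the last equality uses (5). Together with (9), this yields

$$\int_{t'}^t\sum_{i\text{ heavy}}(a_i\cdot\theta)(\Lambda_i-\rho_i)=\sum_{c\in\mathcal F}\bigl[V_c(t';a_c\cdot g')-V_c(t;a_c\cdot g')\bigr]+o(d). \tag{10}$$

*The other elements.* Put $\tilde g=p-\theta=g'+o(1)$. Eventually $\tilde g\ge0$. This is clear in coordinates with $g'_\ell>0$. If $g'_\ell=0$, the $\ell$th coordinate vanishes on all of $\mathcal P$, so $\theta_\ell=0$ and $\tilde g_\ell=p_\ell\ge0$.

Since $a_i\cdot\theta=q_i-a_i\cdot\tilde g$, we can bound $(a_i\cdot\theta)(\Lambda_i-\rho_i)$ as follows.

- For a light element, (4) with $h=a_i\cdot\tilde g$ gives the upper bound $O(\rho_i)=o(\varrho)$.
- For a slow medium element, both $h=a_i\cdot\tilde g$ and $\tilde y$ are within $O(\eta)+o(1)$ of $\bar y_i$. So (4) gives the upper bound $\rho_i[O(\eta)+o(1)-(q_i-\bar y_i)^2/L]$.
- For a fast medium class, (7) shows that the integral of $\Lambda_c+\rho_c$ over the window is $O(d)$. Replacing $\tilde g$ by $g'$ therefore changes the integrated term by $o(d)$, and (3) applies.

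By (1), the sum over all elements is zero. Adding these bounds to (10) gives (6) with $g'$ in place of $g$ and an extra error $O(\eta Md)$. Here $\nu$ depends only on $L$ and the limits of $\rho_i/\varrho$. Changing $g'$ to $g$ costs $O(\eta d)$. As $\eta$ is arbitrary, (6) follows.

If $d=0$, there are no fast classes and $\theta=\theta^0$. The first two bounds, used at the single time $t^\circ$, give $D(t^\circ)\le O(\eta)+o(1)$. ∎

**Proof of Lemma 3.** Take any $t^\circ$ and subsequence as in Step 2, any $M_0$, and any $\eta_0>0$. It suffices to find a further subsequence and a $g\in\mathcal E$ such that, eventually,

$$|y_c(t)-a_c\cdot g|\le\eta_0\quad\text{on }[t^\circ-M_0T,t^\circ]\text{ for every fast }c\text{ with }d_c\asymp d. \tag{11}$$

Indeed, these are the classes that become slow at the next order. A failure of (i) or (ii) there would give a sequence $t^\circ$ contradicting (11).

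Let $M\ge M_0$. Below, $C$ denotes numbers that do not depend on $M$ or $\eta$. Apply (6) with any point of $\mathcal E$ on a window of length $2MT$. Since $0\le V\le Cd$, there is eventually a time

$$t'\in[t^\circ-2MT,\ t^\circ-MT]\qquad\text{with}\qquad D(t')\le C/M .$$

Along a further subsequence, $p(t')$ tends to some $g''\in\mathcal P\cap[0,1]^L$. This point satisfies $|a_i\cdot g''-\bar y_i|^2\le C/M$ for all slow medium $i$. As $M\to\infty$, the compact sets defined by these conditions decrease to $\mathcal E$. So, given $\eta>0$, for all large $M$ there is $g\in\mathcal E$ within $\eta$ of $g''$.

For this $g$, the bound on $D(t')$ and (5) give

$$V(t';g)\le Cd(\eta^2+1/M)+o(d).$$

A second application of (6) extends this bound to all $t\in[t',t^\circ]$. Finally, splitting the integral that defines $y_c$ at $z=1-\varsigma$ gives

$$|y_c-a_c\cdot g|\le L\varsigma+\sqrt{2V_c(t;a_c\cdot g)/(\varsigma d_c)},\qquad 0<\varsigma<1 .$$

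Choose $\varsigma$ small, then $\eta$ small, and then $M$ large. This proves (11). ∎

### 5.2. Proof of Theorem 2 (Upper Bound).

*Input fluctuations.* Put $u=\delta^2x/(144\Phi^+)$, and assume $u\ge2$. We claim that on a given interval of length $nxH$, with $n\ge1$,

$$\mathbb P\bigl(\text{(b) or (c) fails at level }x\bigr)\le12Kne^{-u}. \tag{12}$$

For each $T=2^j\tau_c\le H$, cover the interval by at most $2nH/T$ cells of length $xT$. An interval of length at most $2xT$ is covered by three cells. Since $B_c$ is nondecreasing, (c) holds if on each cell $Z_c$ stays within $\delta xB/6$ of its initial value, where $B=B_c(T)$.

By the maximal form of Bernstein's inequality, this fails on a given cell with probability at most

$$2\exp\Bigl(-\frac{\delta^2x}{72(\sigma_c^2T/B^2+s_c/B)}\Bigr)\le2\,(eH/T)^{-u}.$$

The same bound applies to (b), with $T=\tau_c$ and $B=d_c$, because $\sigma_c^2\tau_c\le s_cd_c$. Summing over cells, scales and classes proves (12).

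*Repeated halving.* Fix $t$ and a number $\omega\ge4$. Here $\omega=4$ suffices, but Section 6 needs a larger value. Put

$$x_j=2^jx,\qquad I_j=[t-\omega^jxH/\delta,\ t],\qquad j\ge0 .$$

If $t'\in I_j$, then $[t'-x_{j+1}H/\delta,\,t']\subseteq I_{j+1}$.

Suppose that (b) and (c) hold at level $x_j$ on $I_j$ for every $j\ge1$. Prices are bounded on $(-\infty,t]$, so $\|p\|\le x_j$ on $I_j$ for all large $j$. By Theorem 1 and downward induction, this holds for every $j\ge0$. In particular $q_c\le Lx$ on $I_0$, whose length is at least $Lx\tau_c$. So no class-$c$ flow present at time $t$ is older than $Lx\tau_c$.

By (12), the supposition fails with probability at most

$$12K\delta^{-1}\sum_{j\ge1}(\omega/2)^je^{-2^ju}.$$

This is at most $e^{-u}$ once $u\ge u_0$, for some $u_0\ge2$ depending only on $K$, $L$ and $\omega$. The tail bound follows with $\Gamma=144Lu_0/\delta^2$.

*Means.* Let $\tau'=\Gamma\Phi^+\tau_c$. Then $\lambda_c\tau'\ge\lambda_cs_c/\rho_c\ge1$. Split the past into intervals of length $\tau'$. The tail bound and the Cauchy–Schwarz inequality give

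$$\mathbb EN_c(t)\le\sqrt2\,\lambda_c\tau'\sum_{j\ge0}e^{-j/2}\le4\lambda_c\tau' .$$

A nonempty network has a saturated link, so it serves work at rate at least $\min_\ell C_\ell$. Together with the bound on the means, this keeps the probability of an empty network bounded away from zero at large times. The process regenerates when it empties, so its mean cycle length is finite. It therefore converges to a stationary regime. Fatou's lemma and Little's law give the last assertion. ∎

### 5.3. Proof of Theorem 3 (Lower Bound).

Fix a schedule and the window $(0,T]$. Define three nonnegative quantities:

- $R_c$ is the class-$c$ work that arrives in the window and is unfinished at time $T$;
- $O_c$ is the service given in the window to older class-$c$ flows;
- $Y_\ell$ is the unused capacity of link $\ell$ over the window.

Stationarity gives $\mathbb EO_c=\mathbb ER_c\le\min(\rho_cT,\bar w_c)$ and $\mathbb EY_\ell=\epsilon_\ell T$. Conservation of work gives

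$$\sum_ca_cZ_c(T)=\sum_ca_c(R_c-O_c)-(Y-\mathbb EY).$$

Hence, for every $\theta\in\mathbb R^L$,

$$\mathbb E\Bigl|\sum_c(a_c\cdot\theta)Z_c(T)\Bigr|\le2\sum_c|a_c\cdot\theta|\min(\rho_cT,\bar w_c)+2T\sum_\ell|\theta_\ell|\epsilon_\ell . \tag{13}$$

This inequality needs only finite mean file sizes.

Scale the targets so that $\bar w_c+s_c\le d_c$ for all $c$. We must bound $\Phi$ by a constant. Clearly $s_c/d_c\le1$.

Fix $c$ and $T\ge\tau_c$, and put $B=B_c(T)$. The elements with $b_i(T)>B$ do not span $a_c$. Choose $\theta$ orthogonal to their vectors, with $a_c\cdot\theta=1$. There are only finitely many such configurations of $0$–$1$ vectors. So we can arrange that $|a_i\cdot\theta|\le\chi$ for all $i$, where $\chi$ depends only on $L$.

The variables $Z_{c'}(T)$ are independent and centered. Thus (13) gives

$$\mathbb E|Z_c(T)|\le2\chi(K+L)B .$$

If $\sigma_c^2T\ge s_c^2$, then $\mathbb EZ_c(T)^4\le4(\sigma_c^2T)^2$, and Hölder's inequality yields

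$$\mathbb E|Z_c(T)|\ge\tfrac12\sigma_c\sqrt T. \tag{14}$$

Otherwise $\sigma_c\sqrt T\le s_c\le d_c\le B$. In both cases $\sigma_c^2T/B^2\le16\chi^2(K+L)^2$. ∎

### 5.4. Proof of Proposition 1 (The Logarithm Is Needed).

Take links I and II of capacity $1$, and files of size $1$. Class 1 uses link I and has load $1/2$. Class 2 uses link II, class 3 uses both links, and each of them has load $1/2-\epsilon$. Let $\tau_1=1$ and $\tau_2=\tau_3=1/\epsilon$. Then $\log\Delta\asymp\log(1/\epsilon)$.

Consider the schedule that serves classes 1 and 2 at rate $1$ while class 1 is present, and serves class 3 otherwise. Then $w_1$ and $w_1+w_3$ are M/D/1 workloads at loads $1/2$ and $1-\epsilon$. Also,

$$w_2(0)\le w_1(0)+\sup_{t\ge0}\bigl(X_2(-t,0]-X_1(-t,0]\bigr),$$

and the supremum has mean $O(1/\epsilon)$. So $\bar w_c=O(\tau_c)$ for each class. The hypotheses of Corollary 1 hold after multiplying the targets by an absolute constant, which does not change the policy.

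Now consider $\mathrm{PF}(\tau)$ in steady state, and put $n=\frac1{100}\log(1/\epsilon)$. Suppose that $\mathbb Ek_c\le n$ for all three classes.

Over a window of length $T=\epsilon^{-3/2}$, the change of $w_1-w_2$ is $Z_1(T)-Z_2(T)$ plus a term of mean absolute value $O(\epsilon T)$. By the central limit theorem, with probability $1-o(1)$ we have $w_2\ge2\epsilon^{-1/2}$ at one of the two endpoints. By stationarity and Markov's inequality, for small $\epsilon$ the event

$$\{w_2\ge2\epsilon^{-1/2},\ \ k_1+k_2+k_3\le30n\}$$

has probability at least $1/3$.

Independently of this event, nothing arrives in the next $30n$ time units with probability at least $e^{-45n}$. The prices sum to the total weight, which then stays at most $30n$. So class 1 is empty at the end of this period, while $k_2\ge\epsilon^{1/2}$. At that moment link I has unused capacity $k_2/(k_2+k_3)\ge\epsilon^{1/2}/(30n)$.

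The mean unused capacity of link I is $\epsilon$. Therefore $\epsilon\ge\epsilon^{0.95}/(90n)$, which is false for small $\epsilon$. Hence some class has $\mathbb EN_c>n\tau_c$, and Little's law finishes the proof. ∎

## 6. General file size distributions.

**Heavy-traffic regime.** Fix the capacities and finitely many routes $r$, with vectors $a_r$ and file sizes $S_r>0$. Assume that $\mathbb ES_r^{1+\gamma}<\infty$ for some $\gamma\in(0,1]$. The arrival rates are $(1-\epsilon)\lambda_r^{(0)}$ with $\lambda_r^{(0)}>0$. At $\epsilon=0$ no link is overloaded, and at least one link is *critical*, meaning that its load equals its capacity.

Let $\mathrm{OPT}(\epsilon)$ be the infimum over all schedules of the mean total number of flows. A critical link is in use at least a fraction $1-\epsilon$ of the time, so $\mathrm{OPT}(\epsilon)\ge1-\epsilon$. In this section, $C$ and $C'$ denote positive numbers that may depend on all fixed data, but not on $\epsilon$.

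**The weights.** Fix $\eta>0$. Cut the file sizes on each route into bins at the points $\epsilon^{-\eta},\epsilon^{-2\eta},\dots$. Let $s_c$ be the upper end of bin $c$, and let $\rho_c$ be its load. The policy $\mathrm{PF}_\eta$ gives a flow of size $S$ in bin $c$ the fixed weight

$$\kappa=\begin{cases}\rho_cS/s_c&\text{if }\rho_c\ge\epsilon^7,\\ \epsilon^2&\text{otherwise.}\end{cases}$$

Apart from $\epsilon$ and $\eta$, this weight depends only on the traffic of the flow's own route.

### 6.1. Results.

**Theorem 4 (Near-Optimal Mean Delay).** *For every $\eta>0$ and all sufficiently small $\epsilon$, the total number of flows under $\mathrm{PF}_\eta$ satisfies*

$$\sup_t\mathbb EN(t)\le C\,\epsilon^{-\eta}\log(1/\epsilon)\,\mathrm{OPT}(\epsilon).$$

For the next result, assume that the tail indices

$$\alpha_r=\lim_{s\to\infty}\frac{-\log\mathbb P(S_r>s)}{\log s}\in(1,\infty]$$

exist. Let $\alpha^*$ be the least of these values for which the routes with $\alpha_r\le\alpha^*$, together with the unit vectors of the noncritical links, span every route. Put $\beta=(\alpha^*-2)^+/(\alpha^*-1)$, with $\beta=1$ if $\alpha^*=\infty$.

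**Theorem 5 (Optimal Exponent).** *As $\epsilon\to0$, we have $\mathrm{OPT}(\epsilon)=\epsilon^{-\beta+o(1)}$. Consequently, $\mathrm{PF}_\eta$ holds at most $\epsilon^{-\beta-\eta-o(1)}$ flows on average.*

For one link and one route, $\beta$ is the exponent found in [7].

**Example.** Take two critical links, a local route on each, and a long route through both. Suppose that the long route has tail index $3/2$ and that the first local route has exponential sizes. If the second local route also has exponential sizes, then $\beta=1$. If it has tail index $3/2$ instead, then $\beta=0$. Making the files on the second link more variable thus allows short delays on a route that does not use that link.

### 6.2. Proof of Theorem 4 (Near-Optimal Mean Delay).

Regard the bins with $\rho_c\ge\epsilon^7$ as classes with targets $\tau_c=s_c/\rho_c$. Regard all other flows as background.

Files larger than $s$ carry load at most $Cs^{-\gamma}$. So the number of classes is bounded as $\epsilon\to0$, and the background load is eventually at most $\epsilon^6$. For the classes we have

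$$d_c=s_c,\qquad \lambda_c\tau_c\le C\epsilon^{-\eta},\qquad \epsilon_{\min}\asymp\epsilon,\qquad \frac1{C\epsilon}\le H\le\epsilon^{-C},\qquad \Delta\le\epsilon^{-C}.$$

A schedule that holds $\bar N$ flows on average has $\bar w_c\le s_c\bar N$. Deleting its background flows and applying Theorem 3 gives $\Phi\le C\,\mathrm{OPT}(\epsilon)$. Since $s_c/d_c=1$, it follows that

$$C^{-1}\log(1/\epsilon)\le\Phi^+\le C\log(1/\epsilon)\,\mathrm{OPT}(\epsilon).$$

It remains to show that

$$\sup_t\mathbb EN(t)\le C\epsilon^{-\eta}\Phi^+. \tag{15}$$

We repeat the halving argument of Section 5.2, with $\omega$ defined by $(\omega/2)^\gamma=16$. The only new task is to check the bound on $k_\ell$ in condition (a).

Fix $j\ge0$ and $t'\in I_j$. Consider a background flow of size $S$ that arrived at time $t''\le t'$, and let $i\ge j$ be the least index with $t''\in I_i$. Call the flow a *candidate* at $t'$ if

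$$\epsilon^2(t'-t'')<Lx_iS .$$

If $\|p\|\le x_i$ on $I_i$ for all $i\ge j$, then every background flow present at $t'$ is a candidate.

The number of candidates is Poisson. The indices $i\le j+1$ contribute at most $C\epsilon^4x_j$ to its mean.

For $i\ge j+2$, we have $t'-t''\ge\omega^{i-1}xH/(2\delta)$. A candidate with this index therefore has size at least $\epsilon(\omega/2)^i/C$. The load of such background flows is at most

$$\min\bigl(\epsilon^6,\ C\epsilon^{-1}16^{-i}\bigr)\le C\epsilon^{5/2}4^{-i}.$$

Their contribution to the mean is at most this load times $Lx_i/\epsilon^2$. Summing over $i$, the mean number of candidates is at most $C\sqrt\epsilon\,x_j$.

Cut $I_j$ into intervals of length at most $1$. A flow that is a candidate during one of these intervals either is a candidate at its left endpoint or arrives during it. For small $\epsilon$, the number of such flows is Poisson with mean at most $x_j/10$. It exceeds $x_j$ with probability at most $e^{-x_j}$.

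Hence there are at most $x_j$ candidates throughout $I_j$, for every $j\ge0$, outside an event of probability

$$\sum_{j\ge0}\bigl(\omega^jxH/\delta+1\bigr)e^{-x_j}.$$

This is at most $e^{-x/2}$ for $x\ge C'\log(1/\epsilon)$.

Outside that event, at stage $j$ of the downward induction, the background weight on $I_j$ is at most $\epsilon^2x_j\le\delta x_j\epsilon_{\min}$. So condition (a) holds and the induction goes through.

We conclude that for $x\ge C'\Phi^+$, with probability at least $1-2e^{-x/(C\Phi^+)}$, two things hold at time $t$. There are at most $x$ background flows, and no class-$c$ flow is older than $Lx\tau_c$. Taking means as in Section 5.2 proves (15). ∎

### 6.3. Proof of Theorem 5 (Optimal Exponent).

*Upper bound.* We estimate $\Phi$ for the classes of Section 6.2. We write $\lesssim$ and $\approx$ for relations that hold for small $\epsilon$ up to factors $\epsilon^{-O(\eta)}$, where the constant in the exponent depends only on the tail indices.

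A bin on a route with $\alpha_r<\infty$ has

$$\rho_c\approx s_c^{1-\alpha_r},\qquad \tau_c\approx s_c^{\alpha_r},\qquad \sigma_c^2\le s_c\rho_c .$$

If $\alpha_r=\infty$, eventually only the first bin is a class, and it has $s_c\approx\rho_c\approx\tau_c\approx1$. In either case, for a class $c$ on route $r$ and $\tau_c\le T\le H$,

$$\sigma_c\sqrt T\lesssim T^{1/\min(\alpha_r,2)}. \tag{16}$$

Next we show that every route $r'$ is spanned by elements with $b_i(T)\gtrsim T^{1/\alpha_{r'}}$. If $\alpha_{r'}=\infty$, its first bin suffices. Otherwise, the bin containing the size $T^{1/\alpha_{r'}}$ has load $\approx T^{1/\alpha_{r'}-1}$. If this bin is a class, its buffer is $\approx T^{1/\alpha_{r'}}$. If it is not, then $T^{1/\alpha_{r'}}\lesssim\epsilon T$, and the links suffice.

Noncritical links have buffers of order $T$. So the definition of $\alpha^*$ gives

$$B_c(T)\gtrsim\max\bigl(T^{1/\min(\alpha_r,\alpha^*)},\ \epsilon T\bigr). \tag{17}$$

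If $\min(\alpha_r,\alpha^*)\le2$, then (16) and (17) give $\sigma_c^2T/B_c(T)^2\lesssim1$. Otherwise they give

$$\frac{\sigma_c^2T}{B_c(T)^2}\lesssim\min\Bigl(T^{1-2/\alpha^*},\ \frac1{\epsilon^2T}\Bigr)\le\epsilon^{-\beta}.$$

Thus $\Phi^+\lesssim\epsilon^{-\beta}$, and (15) bounds $\sup_t\mathbb EN(t)$ under $\mathrm{PF}_\eta$ by $\epsilon^{-\beta-O(\eta)}$.

Section 6.2 also shows that the workload under $\mathrm{PF}_\eta$ is tight. On the good event it is bounded by the work of recent arrivals and of finitely many candidates, and this bound is stochastically bounded uniformly in $t$. The regeneration argument of Section 5.2 therefore gives a stationary regime. That regime is a schedule, so $\mathrm{OPT}(\epsilon)\le\epsilon^{-\beta-O(\eta)}$ for every $\eta>0$.

*Lower bound.* If $\alpha^*\le2$, the bound $\mathrm{OPT}(\epsilon)\ge1-\epsilon$ suffices. Suppose that $\alpha^*>2$.

By minimality of $\alpha^*$, there are a route $r^*$ and a vector $\theta$ with $a_{r^*}\cdot\theta=1$ such that $\theta$ vanishes on noncritical links and is orthogonal to all routes with $\alpha_r<\alpha^*$.

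Split each route into two classes at the size $s=\epsilon^{-1/(\alpha^*-1)-\eta}$. On routes with $\alpha_r\ge\alpha^*$, the larger files have load at most $\epsilon$ for small $\epsilon$. Under a schedule with $\bar N$ flows on average, the smaller files have mean unfinished work at most $s\bar N$.

Now apply (13). Its left side is at least $\sqrt T/C$ for large $T$. This follows from independence and (14), applied to the files on $r^*$ below a fixed size. Therefore

$$\sqrt T\le C'(s\bar N+\epsilon T).$$

Taking $T=(2C'\epsilon)^{-2}$ gives $\bar N\ge1/(Cs\epsilon)=\epsilon^{-\beta+\eta}/C$. As $\eta$ is arbitrary, the first assertion follows. The second follows from Theorem 4. ∎

## 7. Conclusions and future work.

On a fixed network, weighted proportional fairness loses at most a logarithmic factor against any schedule, for targets that satisfy the file size condition of Corollary 1. The weights that achieve this are the desired throughputs. With finitely many size bins per route, the same policy approaches the optimal heavy-traffic exponent for heavy-tailed files.

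Two limitations remain. Our constants come from a compactness argument, and we do not know how they grow with the numbers of links and classes. Polynomial growth in the number of classes would allow dyadic size bins, and would suggest a polylogarithmic factor in Theorem 4. Our weights also use file sizes, and it is open whether weights based on attained service give a similar guarantee among policies that do not know the sizes.
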